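\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Res}{\operatorname{Res}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\CS}{{\rm CSMA}}
\newcommand{\AL}{{\rm ALOHA}}
\numberwithin{equation}{section}

\begin{document}
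\title[Exact large deviations for multi-channel ALOHA and CSMA]{Multi-channel ALOHA and CSMA with unit service times:\\ Explicit rate functions and sharp large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ALOHA and CSMA protocols on $\kappa$ channels in continuous time, with Poisson arrivals and unit service times. For the numbers of attempts and of successes up to time $t$, K\"onig and Shafigh gave large-deviation upper bounds in terms of variational formulas and left the lower bound open. For every fixed $\kappa$ and every arrival rate, we (1) compute the limiting cumulant generating function, in the CSMA case (Erlang's loss system M/D/$\kappa$/$\kappa$) by a Bethe ansatz, (2) prove the full large-deviation principle, and (3) obtain, in the interior of the range of possible values, the rate function in explicit parametric form and the probabilities up to a factor $1+O(1/t)$, with explicit constants. For ALOHA, our rate function corrects the one proposed earlier.
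\end{abstract}
\maketitle

\section{Introduction and main results}\label{sec-Intro}

A communication system with several channels may, over a long stretch of time, deliver far fewer messages than it does on average. How unlikely is this? K\"onig and Shafigh \cite{KS22} posed the question for two basic medium-access protocols in continuous time, ALOHA and Carrier Sense Multiple Access (CSMA). We show that it has an exact answer for both.

\subsection{Rare events in medium access; our goals}\label{sec-goals}

The main result of \cite{KS22}, Theorem~1.6, is a large-deviation upper bound for the numbers of sending attempts and of successes. Its rate function is a supremum of infima of entropies over an infinite-dimensional set of measures. Whether a matching lower bound holds is left open \cite[Remark~1.11]{KS22}, and even the minimizer is hard to extract from the formula \cite[Remark~1.8]{KS22}.

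Our goal is to prove the lower bound and, beyond that, to compute the rate and the constant in front of the exponential. Under ALOHA the channels are independent, and the computation is short. Under CSMA they interact, and one faces an eigenvalue problem for functions of $\kappa$ continuous variables. Our main observation is that this problem is solvable: the principal eigenfunction is a $\kappa\times\kappa$ determinant of exponentials, built from $\kappa$ roots of one scalar equation.

For all arrival rates and all numbers of channels, we obtain
\begin{itemize}
\item explicit formulas for the limiting cumulant generating function, which extend Erlang's loss formula from the mean to all cumulants,
\item the full large-deviation principle,
\item exact asymptotics for the probabilities of rare values in the interior of the possible range, and the behaviour of the system when conditioned on such a value.
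\end{itemize}

\subsection{Description of the models}\label{sec-models}

Fix $\kappa\in\N$ and $\lambda\in(0,\infty)$. There are $\kappa$ channels, all idle at time $0$. Messages arrive at the points of a Poisson point process with intensity $\lambda$. An admitted message occupies its channel for exactly one time unit.
\begin{itemize}
\item {\it CSMA:} An arriving message is admitted if some channel is idle, and is then successful. Otherwise it is lost.
\item {\it ALOHA:} An arriving message chooses a channel uniformly and independently of everything else, and is admitted if that channel is idle. Otherwise it is lost, and it destroys the message in that channel. A destroyed message keeps its channel until its own time unit has ended, as in \cite[Section~3.2]{KS22}.
\end{itemize}
Let $A(t)$ be the number of arrivals in $[0,t]$, and let $S(t)$ be the number of messages that have been admitted and not destroyed by time $t$. For CSMA this is the convention of \cite{KS22}. In both models, $S(t)$ differs by at most $\kappa$ from the number of completed successful deliveries, so exponential rates do not depend on the convention. We put $X(t)=(A(t),S(t))$. The index $*$ stands for $\CS$ or $\AL$ and is often dropped.

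\subsection{Our results}\label{sec-results}

Section~\ref{sec-cum} contains the exact formulas, and Section~\ref{sec-LD} the large-deviation results. Throughout, for $\xi=(\alpha,\beta)\in\R^2$ we write
\begin{equation}\label{rhoz}
\rho=\lambda\e^\alpha\qquad\mbox{and}\qquad z=\e^\beta .
\end{equation}

\subsubsection{Limiting cumulants}\label{sec-cum}

The following proposition introduces the two functions that we are going to compute.

\begin{prop}[Exponential moments]\label{prop-mom}
There are real-analytic functions $\Lambda_*\colon\R^2\to\R$ and $C_*\colon\R^2\to(0,\infty)$ such that, for $\xi$ in any given compact set, uniformly and for some $\delta>0$,
$$
\E\big[\e^{\xi\cdot X(t)}\big]=\e^{t\Lambda_*(\xi)}\big(C_*(\xi)+O(\e^{-\delta t})\big),\qquad t\to\infty.
$$
The Hessian $\nabla^2\Lambda_*$ is positive definite everywhere.
\end{prop}

The proof is in Section~\ref{sec-Markov}. Since $A(t)$ is Poisson distributed, $\Lambda_*(\alpha,0)=\rho-\lambda$ and $C_*(\alpha,0)=1$.

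To describe the solution for CSMA, fix $\rho>0$ and put, with principal branches,
\begin{equation}\label{gdef}
g(u)=u^\kappa(\rho-u)\e^{-u},\qquad \varphi(u)=\kappa\log u+\log(\rho-u)-u .
\end{equation}
For $b>0$ and $m\in\{1,\dots,\kappa-1\}$, let $\omega_m(b)$ be the solution of
\begin{equation}\label{omega}
\varphi(u)=\log b+\ii\pi m,\qquad \Im u>0.
\end{equation}
It exists and is unique by Lemma~\ref{lem-roots}. Let $\omega_\kappa(b)$ be the unique negative solution of $|g(u)|=b$. To each $x\in(-\infty,\rho)\setminus\{0\}$ we attach a number $B$ and a set $U$, where $m$ runs through $\{1,\dots,\kappa\}$:
\begin{equation}\label{Udef}
\begin{aligned}
x<0:&\qquad B=x, && U=\big\{\omega_m(|B|),\overline{\omega_m(|B|)}\colon m\mbox{ odd}\big\},\\
x>0:&\qquad B=g(x), && U=\{x\}\cup\big\{\omega_m(B),\overline{\omega_m(B)}\colon m\mbox{ even}\big\}.
\end{aligned}
\end{equation}
In both cases $U=\{u_1,\dots,u_\kappa\}$ consists of $\kappa$ distinct roots of $g(u)=B$. We put
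\begin{equation}\label{ztheta}
z(x)=\frac{|B|}{\rho\prod_{j}|u_j|},\qquad \theta=-\sum_{j}u_j,\qquad q_j=\kappa-u_j-\frac{u_j}{\rho-u_j},\qquad \Delta=\prod_jq_j-\sum_j\prod_{k\neq j}q_k .
\end{equation}

\begin{theorem}[Exact solution for CSMA]\label{thm-CSMA}
For every $\rho>0$, the map $x\mapsto z(x)$, extended by $z(0)=1$, is a decreasing homeomorphism from $(-\infty,\rho)$ onto $(0,\infty)$. If $x\neq0$ and $\xi$ is given by \eqref{rhoz} with $z=z(x)$, then $\Delta\neq0$ and
\begin{equation}\label{CSMAformula}
\Lambda_\CS(\xi)=\rho-\lambda-\sum_{j=1}^\kappa u_j,\qquad
C_\CS(\xi)=\frac{\e^{\theta}\,(1-z^{-1})}{\Delta}\prod_{j\neq k}\Big(1-\frac{u_k}{u_j}\Big).
\end{equation}
If moreover no $q_j$ vanishes (which excludes one value of $x$), then $(a,s)=\nabla\Lambda_\CS(\xi)$ is given by
\begin{equation}\label{CSMAgrad}
s=\frac{p_1}{p_0-1},\qquad a=\rho+\theta+sp_1-p_2,\qquad\mbox{where }p_l=\sum_{j=1}^\kappa\frac{u_j^l}{q_j}.
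\end{equation}
\end{theorem}

\begin{prop}[Exact solution for ALOHA]\label{prop-ALOHA}
For $\xi\in\R^2$ put $\nu=\rho/\kappa$ and $c=\nu(\e^\nu-1+z)$, and let $w>0$ solve $w\e^w=c$. Then
$$
\Lambda_\AL(\xi)=\kappa w-\lambda,\qquad
C_\AL(\xi)=\bigg(\frac{1+\nu\int_0^1\e^{-w\tau}(\e^{\nu\tau}-1+z)\,\d\tau}{1+w}\bigg)^\kappa,
$$
and
\begin{equation}\label{ALOHAgrad}
\nabla\Lambda_\AL(\xi)=\frac{\kappa w}{1+w}\Big(1+\frac{\nu^2\e^\nu}{c},\ \frac{\nu z}{c}\Big).
\end{equation}
\end{prop}

The proofs are in Sections~\ref{sec-eigen}--\ref{sec-finish} for CSMA and in Section~\ref{sec-ALOHA} for ALOHA. We write $s_*=\partial_\beta\Lambda_*(0,0)$ for the throughput. By \eqref{ALOHAgrad}, $s_\AL=\lambda\e^{-\lambda/\kappa}/(1+\lambda/\kappa)$. For CSMA, the roots can be eliminated when $\beta$ is small. We denote by $\Poi_\lambda$ the Poisson distribution with mean $\lambda$.

\begin{cor}[All cumulants for CSMA]\label{cor-cum}
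The $l$-th cumulant of $S(t)$ equals $t\,\partial_\beta^l\Lambda_\CS(0,0)+O(1)$. Near $\beta=0$, the function $\Lambda_\CS(0,\cdot)$ is given in terms of a small parameter $v$ by the convergent series
\begin{equation}\label{series}
\beta=-\sum_{k\geq1}c_k(k\kappa)\frac{v^k}k,\qquad \Lambda_\CS(0,\beta)=-\lambda\sum_{k\geq1}c_k(k\kappa-1)\frac{v^k}k,
\end{equation}
where $c_k(N)=\sum_{n=0}^N\binom{N-n+k-1}{k-1}\frac{(k\lambda)^n}{n!}$. In particular, $s_\CS=\lambda\Poi_\lambda([0,\kappa-1])/\Poi_\lambda([0,\kappa])$, and $\sigma^2=\lim_{t\to\infty}\frac1t\operatorname{Var}S(t)$ is equal to
\begin{equation}\label{variance}
\sigma^2=\lambda\,\frac{\Poi_\lambda([0,\kappa])\Poi_{2\lambda}([0,2\kappa])-\Poi_\lambda(\kappa)\sum_{n=0}^{2\kappa}(2\kappa+1-n)\Poi_{2\lambda}(n)}{\Poi_\lambda([0,\kappa])^3}.
\end{equation}
\end{cor}

\begin{remark}[Critical load]
Let $\lambda=\kappa\to\infty$. By the central limit theorem and Stirling's formula, the numerator of the fraction in \eqref{variance} tends to $\frac14-\frac1{\sqrt2\pi}$ and the denominator to $\frac18$. Hence $\sigma^2/s_\CS\to2-4\sqrt2/\pi\approx0.199$. For exponential service times, the corresponding constant is $1-4(1-\log2)/\pi\approx0.609$ \cite{DLN15}.\hfill$\Diamond$
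\end{remark}

\subsubsection{Large deviations}\label{sec-LD}

Put
$$
I_*(a,s)=\sup_{(\alpha,\beta)\in\R^2}\big[\alpha a+\beta s-\Lambda_*(\alpha,\beta)\big]\qquad\mbox{and}\qquad D=\big\{(a,s)\in\R^2\colon 0<s<\min\{a,\kappa\}\big\}.
$$
Our main result is the following.

\begin{theorem}[Full and sharp large deviations for $(A(t),S(t))$]\label{thm-LDP}
Let $\lambda>0$, $\kappa\in\N$ and $*\in\{\CS,\AL\}$.
\begin{enumerate}
\item[(i)] The pair $\frac1tX(t)$ satisfies the large-deviation principle (LDP) with the good convex rate function $I_*$. That is, for all closed $F\subset\R^2$ and all open $G\subset\R^2$,
$$
\limsup_{t\to\infty}\frac1t\log\P\big(\tfrac1tX(t)\in F\big)\leq-\inf_FI_*,\qquad
\liminf_{t\to\infty}\frac1t\log\P\big(\tfrac1tX(t)\in G\big)\geq-\inf_GI_* .
$$
\item[(ii)] The function $I_*$ is infinite outside $\overline D$, is real-analytic and strictly convex in $D$, and vanishes only at $(\lambda,s_*)$. The map $\nabla\Lambda_*$ is a diffeomorphism from $\R^2$ onto $D$, and
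\begin{equation}\label{param}
I_*(a,s)=\alpha a+\beta s-\Lambda_*(\alpha,\beta)\qquad\mbox{for }(a,s)=\nabla\Lambda_*(\alpha,\beta).
\end{equation}
\item[(iii)] Uniformly for $(m,n)\in\Z^2$ such that $(a,s)=\frac1t(m,n)$ lies in a compact subset of $D$, and with $\xi=(\nabla\Lambda_*)^{-1}(a,s)$,
\begin{equation}\label{sharp}
\P\big(A(t)=m,\,S(t)=n\big)=\frac{C_*(\xi)}{2\pi t\sqrt{\det\nabla^2\Lambda_*(\xi)}}\;\e^{-tI_*(a,s)}\,\big(1+O(1/t)\big),\qquad t\to\infty .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec-proofLD}, as are those of the three corollaries below. No optimization is left in \eqref{param}. Together with \eqref{CSMAformula}--\eqref{CSMAgrad}, it parametrizes the graph of $I_\CS$ over $D$ by $(\rho,x)$, the two exceptional values of $x$ being filled in by continuity. Proposition~\ref{prop-ALOHA} does the same for $I_\AL$.

\begin{cor}[Tails of the number of successes]\label{cor-S}
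The family $\frac1tS(t)$ satisfies the LDP with rate function $I^S_*(s)=\sup_{\beta}[\beta s-\Lambda_*(0,\beta)]$. For $s\in(0,\kappa)$, the equation $\partial_\beta\Lambda_*(0,\beta)=s$ has a unique solution $\beta$. Uniformly for $n\in\N$ such that $s=n/t$ lies in a compact subset of $(0,s_*)$,
$$
\P(S(t)\leq n)=\frac{C_*(0,\beta)}{(1-\e^{-|\beta|})\sqrt{2\pi t\,\partial_\beta^2\Lambda_*(0,\beta)}}\;\e^{-tI_*^S(s)}\,\big(1+O(1/t)\big).
$$
The same formula holds for $\P(S(t)\geq n)$ on compact subsets of $(s_*,\kappa)$.
\end{cor}

For CSMA, we can also say explicitly how a rare value comes about. Let $r_1\geq\dots\geq r_\kappa$ be the current residual service times, with $0$ for an idle channel. With the roots of Theorem~\ref{thm-CSMA}, put
\begin{equation}\label{fdef}
f(r)=\det\big[u_j^{\,i-1}\e^{u_jr_i}\big]_{i,j=1}^\kappa,
\end{equation}
and put $f\equiv1$ if $\beta=0$.

\begin{cor}[The conditioned CSMA system]\label{cor-cond}
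Let $\mathbf n_t\in\Z^2$ satisfy $\mathbf n_t/t\to\nabla\Lambda_\CS(\xi)$ for some $\xi\in\R^2$, and fix $T>0$. Conditioned on $X(t)=\mathbf n_t$, the law of the arrival process on $[0,T]$ converges in total variation as $t\to\infty$. In the limit, messages arrive at rate $\rho$ while all channels are busy, and at rate $\rho z\,f(1,r_1,\dots,r_{\kappa-1})/f(r)$ otherwise.
\end{cor}

Finally, we relate $I_\CS$ to \cite{KS22}. Let $\widetilde T_n$ be the time of the $n$-th admission, and put
\begin{equation}\label{MJ}
M(\alpha,\vartheta)=\lim_{n\to\infty}\frac1n\log\E\big[\e^{\alpha A(\widetilde T_n)+\vartheta\widetilde T_n}\big],\qquad
J(y_1,y_2)=\sup_{\alpha\in\R,\,\vartheta<\lambda}\big[\alpha y_1+\vartheta y_2-M(\alpha,\vartheta)\big].
\end{equation}
In \cite[Section~4]{KS22}, $J$ is expressed through entropies, and the upper bound is derived with the rate function $sJ(\frac as,\frac1s)$. That bound is sharp:

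\begin{cor}[The variational formula for CSMA]\label{cor-KS}
For CSMA, the limit in \eqref{MJ} exists for all $\alpha\in\R$ and $\vartheta<\lambda$, and $I_\CS(a,s)=sJ(\frac as,\frac1s)$ for all $a,s>0$.
\end{cor}

\begin{remark}[Differences from \cite{KS22}]
In the display of \cite[Theorem~1.6]{KS22} for CSMA, the entropy lacks the factor $s$ that it has in the proof; we take this for a misprint.

For ALOHA the difference is substantial. The relation $S(t)\approx2\widetilde S(t)-A(t)$ in \cite[(4.15)]{KS22}, where $\widetilde S$ counts admissions, subtracts a message once for every collision it suffers. For $\kappa=1$ and $\lambda<1$, it places the minimizer at $s=\lambda(1-\lambda)/(1+\lambda)$, whereas the throughput is $\lambda\e^{-\lambda}/(1+\lambda)$. The value $\lambda\e^{-2\lambda}$ of \cite[Lemma~1.1]{KS22} belongs to the classical variant in which lost messages also occupy the channel. Our results for ALOHA therefore replace those of \cite{KS22}. None of our proofs uses a result from that paper.\hfill$\Diamond$
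\end{remark}

\subsection{Related literature}\label{sec-lit}

The closest work is \cite{KS22}; discrete-time versions of multi-channel ALOHA are treated in \cite{KK23}. The formula for $s_\CS$ is Erlang's, and it holds for general service times \cite{S57}. Output variances for exponential service times are studied in \cite{DLN15}. Roots of a transcendental equation are a classical tool for the M/D/$\kappa$ queue with unlimited waiting room, see \cite{JL08}. That theory rests on the queue length at integer times being a Markov chain, a property that the loss system does not share.

There is a general large-deviation theory for Markov additive processes \cite{NN87,KM03} and for renewal-reward processes \cite{Z23}, including exact asymptotics \cite{KM03,C07,M18} and the description of conditioned processes by Doob transforms \cite{CT15}. It expresses its results through a principal eigenvalue or the transform of a regeneration cycle, and does not compute these. Sections~\ref{sec-Markov} and \ref{sec-proofLD} follow this established route, with the Fourier method of \cite{BR60,CS93}. To our knowledge, the solution of the eigenvalue problem for CSMA with $\kappa\geq2$, and with it Theorem~\ref{thm-CSMA} and formulas \eqref{series}--\eqref{variance}, is new.

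For this solution we borrow ideas from the totally asymmetric simple exclusion process. The determinant \eqref{fdef} is a continuous analogue of the Bethe functions of that model, compare \cite{Sch97,MS13}. The series \eqref{series} have the shape of the formula of Derrida and Lebowitz \cite{DL98} for the current on a ring, whose continuation beyond the radius of convergence is discussed in \cite{DA99}. Lemma~\ref{lem-Cauchy} is a variant, with an atom at the origin, of the Cauchy identity of Motegi and Sakai \cite{MS13}, and we pass from it to the norm of the eigenfunction as they do.

\section{Markov approach}\label{sec-Markov}

In this section we prove Proposition~\ref{prop-mom}, jointly for both protocols. We observe the system at deterministic times rather than at admission times. The state space is then compact, and the unbounded waiting times that obstruct the lower bound in \cite{KS22} do not appear.

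\subsection{The process of residual service times}

For CSMA, let $R(t)$ be the ordered vector of residual service times, with values in
$$
\Xcal=\{r\in[0,1]^\kappa\colon r_1\geq\dots\geq r_\kappa\}.
$$
Positive coordinates decrease at unit speed. If $r_\kappa=0$, an arrival changes $r$ to $(1,r_1,\dots,r_{\kappa-1})$ and increases $S$ by one. Otherwise it affects only $A$.

For ALOHA, let $\Xcal=[-1,1]^\kappa$. Here $|R_i(t)|$ is the residual service time in channel $i$, and a negative sign marks a destroyed message. An arrival at channel $i$ changes $r_i=0$ to $1$ and increases $S$ by one. It changes $r_i>0$ to $-r_i$ and decreases $S$ by one. If $r_i<0$, it affects only $A$.

In both cases $R$ is a Markov process, $X$ is an additive functional with $|S(t)|\leq A(t)$, and $0\in\Xcal$ is the empty state. We write $\P_r$ for the law with $R(0)=r$ and $X(0)=0$, so that $\P=\P_0$. The following fact will be used repeatedly:
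\begin{equation}\label{reset}
\mbox{if there is no arrival in $[0,1]$, then $R(1)=0$ and $X(1)=0$, whatever $R(0)$ is.}
\end{equation}
For $\zeta\in\mathbb C^2$ and $\phi$ in the space $\Ccal(\Xcal)$ of continuous functions, put
$$
K_\zeta^t\phi(r)=\E_r\big[\e^{\zeta\cdot X(t)}\phi(R(t))\big],\qquad K_\zeta=K^1_\zeta .
$$

\begin{lemma}[Compactness and positivity]\label{lem-compact}
The $K^t_\zeta$, $t\geq0$, form a semigroup of bounded operators on $\Ccal(\Xcal)$ and are entire in $\zeta$. The operator $K_\zeta$ is compact. If $\xi\in\R^2$ and $0\leq\phi\not\equiv0$, then $K_\xi^2\phi>0$ everywhere.
\end{lemma}

\begin{proof}
We have $|\e^{\zeta\cdot X(t)}|\leq\e^{|\zeta|_1A(t)}$, and $A(t)$ is Poisson distributed. This gives bounds that are locally uniform in $(t,\zeta)$, and analyticity. The semigroup property is the Markov property.

Let $r,r'\in\Xcal$. Let $J_i$ be the closed interval between $|r_i|$ and $|r_i'|$ if $r_ir_i'\geq0$, and let $J_i=[0,|r_i|\vee|r_i'|]$ otherwise. The set $\bigcup_iJ_i$ has length at most $|r-r'|_1$. Run the systems started in $r$ and in $r'$ with the same arrivals and channel choices. If no arrival falls into $\bigcup_iJ_i$, then every arrival is treated in the same way by both. In that case they have the same $X$, their distance stays at most $|r-r'|_1$, and they agree at time $1$. The expectation of $\e^{|\zeta|_1A(t)}$ on the complementary event is $O(|r-r'|_1)$. Hence $K^t_\zeta\phi$ is continuous, and $K_\zeta\phi$ is Lipschitz with constant $O(\|\phi\|_\infty)$. Compactness follows from the Arzel\`a--Ascoli theorem.

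By \eqref{reset}, $K_\xi^2\phi(r)\geq\e^{-\lambda}K_\xi\phi(0)$. This is positive, because the law of $R(1)$ under $\P_0$ has full support in $\Xcal$.
\end{proof}

\subsection{The principal eigenvalue}

We use the Krein--Rutman theorem in the following form \cite[Theorem~19.3]{D85}. Suppose a compact operator on $\Ccal(\Xcal)$ maps every nonzero nonnegative function to a strictly positive one. Then its spectral radius is positive and is an algebraically simple eigenvalue with a strictly positive eigenfunction, and all other eigenvalues have smaller modulus.

\begin{lemma}[Spectral gap]\label{lem-gap}
For $\xi\in\R^2$, the spectral radius $\e^{\Lambda(\xi)}$ of $K_\xi$ is a simple eigenvalue. Its eigenfunction $h_\xi$ with $h_\xi(0)=1$ is strictly positive, and $K_\xi^th_\xi=\e^{t\Lambda(\xi)}h_\xi$ for all $t\geq0$. Every point of $\R^2$ has a complex neighbourhood on which $\Lambda$ and $h$ extend holomorphically and on which, uniformly in $\zeta$ and $r$, for some $\delta>0$,
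\begin{equation}\label{expansion}
\E_r\big[\e^{\zeta\cdot X(t)}\big]=\e^{t\Lambda(\zeta)}\big(C(\zeta)h_\zeta(r)+O(\e^{-\delta t})\big).
\end{equation}
Here $C$ is holomorphic, and positive on $\R^2$. If $\ell\neq0$ is a finite positive measure with $\ell K_\xi=\e^{\Lambda(\xi)}\ell$, then
\begin{equation}\label{Cell}
C(\xi)=\ell(\Xcal)\Big/\int h_\xi\,\d\ell .
\end{equation}
\end{lemma}

\begin{proof}
The Krein--Rutman theorem applies to $K_\xi^2$. By the spectral mapping theorem and positivity of $K_\xi$, its conclusions hold for $K_\xi$ as well. Since $K_\xi^t$ commutes with $K_\xi$, we have $K_\xi^th_\xi=c(t)h_\xi$, where $c$ is positive, measurable and multiplicative. Hence $c(t)=\e^{t\Lambda(\xi)}$.

Under holomorphic perturbation, an isolated simple eigenvalue and its spectral projection vary holomorphically, and the rest of the spectrum stays separated from it \cite[Section~VII.1.3]{K76}. This gives \eqref{expansion} for integer $t$, where $C(\zeta)h_\zeta$ is the projection of the constant function $1$. For general $t$, apply $K_\zeta^\tau$ with $\tau\in[0,1)$, and note that $K^\tau_\zeta h_\zeta=\e^{\tau\Lambda(\zeta)}h_\zeta$ by analytic continuation. From $1\geq h_\xi/\max h_\xi$ we get $C(\xi)\geq1/\max h_\xi>0$. Integrating \eqref{expansion} against $\ell$ and letting $t\to\infty$ along the integers gives \eqref{Cell}.
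\end{proof}

\begin{lemma}[Fourier bound]\label{lem-Fourier}
For $\xi$ in a compact subset of $\R^2$, there are constants $c,\delta>0$ such that
$$
\big|\E_r\big[\e^{(\xi+\ii\eta)\cdot X(t)}\big]\big|\leq c\,\e^{t\Lambda(\xi)-\delta t|\eta|^2},\qquad r\in\Xcal,\ t\geq0,\ \eta\in[-\pi,\pi]^2 .
$$
\end{lemma}

\begin{proof}
Put $\zeta=\xi+\ii\eta$ and $Z(\zeta)=\E_0[\e^{\zeta\cdot X(1)}]$, and let $|\phi|\leq h_\xi$. By \eqref{reset}, the event that there is no arrival in $[0,1]\cup[2,3]$ contributes $\e^{-2\lambda}Z(\zeta)\phi(0)$ to $K_\zeta^3\phi(r)$. On its complement we bound the integrand by $\e^{\xi\cdot X(3)}h_\xi(R(3))$. This yields
$$
|K_\zeta^3\phi(r)|\leq\e^{3\Lambda(\xi)}h_\xi(r)-\e^{-2\lambda}\big(Z(\xi)-|Z(\zeta)|\big).
$$
Under $\P_0$, the vector $X(1)$ takes the values $(0,0)$ and $(1,1)$ with positive probability. It also takes two values that differ by $(1,0)$, namely $(\kappa,\kappa)$ and $(\kappa+1,\kappa)$ for CSMA, and $(2,0)$ and $(3,0)$ for ALOHA. Therefore, with positive constants $c_1,c_2$,
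$$
Z(\xi)^2-|Z(\zeta)|^2\geq c_1\big(2-\cos\eta_1-\cos(\eta_1+\eta_2)\big)\geq c_2|\eta|^2 .
$$
The function $h_\xi(r)$ is positive and jointly continuous in $(\xi,r)$. So, with respect to the norm $\|\phi/h_\xi\|_\infty$, the operator $K_\zeta^3$ has norm at most $\e^{3\Lambda(\xi)-3\delta|\eta|^2}$ for some $\delta>0$, and $K^\tau_\zeta$ has norm at most $\e^{\tau\Lambda(\xi)}$ for every $\tau$. Iteration gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-mom}]
Only the statement on the Hessian remains to be shown. For small $\eta$ we have $C(\xi+\ii\eta)\neq0$. Thus \eqref{expansion} and Lemma~\ref{lem-Fourier} give $\Re\Lambda(\xi+\ii\eta)\leq\Lambda(\xi)-\delta|\eta|^2$. By Taylor's formula, the eigenvalues of $\nabla^2\Lambda(\xi)$ are at least $2\delta$.
\end{proof}

\section{Cumulants of the throughput}\label{sec-exact}

We now compute $\Lambda$ and $C$. Sections~\ref{sec-eigen}--\ref{sec-finish} treat CSMA, and Section~\ref{sec-ALOHA} treats ALOHA.

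\subsection{The eigenvalue for CSMA}\label{sec-eigen}

Let $\E^{(\rho)}_r$ denote expectation for the system with arrival rate $\rho$. Changing the intensity of the Poisson process gives
\begin{equation}\label{tilt}
K_\xi^t\phi(r)=\e^{(\rho-\lambda)t}\,\E_r^{(\rho)}\big[z^{S(t)}\phi(R(t))\big].
\end{equation}
We start with the roots.

\begin{lemma}[The roots]\label{lem-roots}
Equation \eqref{omega} has exactly one solution. For every $m\in\{1,\dots,\kappa\}$, the function $\omega_m(b)$ is real-analytic in $(\rho,b)\in(0,\infty)^2$. For fixed $\rho$, we have $\omega_m(b)\to0$ as $b\to0$ and $\Re\omega_m(b)\to-\infty$ as $b\to\infty$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{phiprime}
\frac{g'(u)}{g(u)}=\frac{u^2-(\rho+\kappa+1)u+\kappa\rho}{u(\rho-u)}.
\end{equation}
The numerator has one zero in $(0,\rho)$ and one in $(\rho,\infty)$. On $(-\infty,0)$, the function $|g|$ therefore decreases from $\infty$ to $0$ with nonzero derivative. This settles the case $m=\kappa$.

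Let $\Sigma$ be the strip $\{0<\Im\zeta<\kappa\pi\}$, and let $\Omega=\{u\colon\Im u>0,\ \varphi(u)\in\Sigma\}$. By \eqref{phiprime}, $\varphi'\neq0$ on $\Omega$. In the upper half-plane,
\begin{equation}\label{Imphi}
\Im\varphi(u)<\kappa\arg u-\Im u,
\end{equation}
so $\Im u<\kappa\pi$ on $\Omega$. Hence, within $\Omega$, $\Re\varphi(u)=\log|g(u)|$ tends to $+\infty$ precisely when $\Re u\to-\infty$, and it tends to $-\infty$ if $\Re u\to+\infty$, $u\to0$ or $u\to\rho$. On the intervals $(-\infty,0)$, $(0,\rho)$ and $(\rho,\infty)$, the boundary values of $\Im\varphi$ are $\kappa\pi$, $0$ and $-\pi$. Thus $\varphi\colon\Omega\to\Sigma$ is a proper local homeomorphism, and all points of $\Sigma$ have the same number of preimages.

To find this number, fix $\vartheta\in(0,\kappa\pi)$ and consider the preimages of $\log b+\ii\vartheta$. By \eqref{Imphi} they satisfy $\arg u>\vartheta/\kappa$. So they stay away from $\rho$, and their real parts are bounded above. Hence they all tend to $0$ as $b\to0$. Near $0$ we have $\varphi=\kappa\log\gamma$, where $\gamma(u)=u(\rho-u)^{1/\kappa}\e^{-u/\kappa}$ is univalent, real on the real axis and has $\gamma'(0)>0$. So there is exactly one preimage for small $b$, and $\varphi\colon\Omega\to\Sigma$ is a bijection. Both limits have been obtained along the way, and analyticity follows from the implicit function theorem.
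\end{proof}

From now on, $x\neq0$, and $B$, $u_j$, $\theta$ and $z=z(x)$ are as in \eqref{Udef}--\eqref{ztheta}. Put $P=\prod_ju_j$. The set $U$ is invariant under complex conjugation. It contains a negative number if $x>0$ and $\kappa$ is even, or if $x<0$ and $\kappa$ is odd, and in no other case. Thus $B/P$ has the sign $(-1)^{\kappa-1}$, and we have the \emph{Bethe equations}
\begin{equation}\label{Bethe}
u_j^\kappa(\rho-u_j)\e^{-u_j}=B=(-1)^{\kappa-1}\rho zP,\qquad j=1,\dots,\kappa .
\end{equation}
Let $f$ be as in \eqref{fdef}. Then $V=f(0)=\prod_{j<k}(u_k-u_j)\neq0$, and $h=f/V$ is real-valued, by the invariance of $U$ under conjugation. We describe a row of a determinant by its entry as a function of the root $u$ that labels the column.

\begin{lemma}[Determinantal eigenfunction]\label{lem-Bethe}
For all $r\in\Xcal$ and $t\geq0$, we have $\E^{(\rho)}_r[z^{S(t)}f(R(t))]=\e^{\theta t}f(r)$.
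\end{lemma}

\begin{proof}
The function $f$ is smooth, and $S(t)\leq\kappa\lceil t\rceil$ almost surely. By Dynkin's formula it suffices to show that, for all $r\in\Xcal$,
\begin{equation}\label{generator}
-\sum_{i\colon r_i>0}\partial_if(r)+\rho\,\1\{r_\kappa=0\}\big(zf(1,r_1,\dots,r_{\kappa-1})-f(r)\big)=\theta f(r).
\end{equation}
Adding $\tau$ to all coordinates multiplies $f$ by $\e^{-\theta\tau}$, so $-\sum_{i=1}^\kappa\partial_if=\theta f$. This is \eqref{generator} for $r_\kappa>0$.

Let $r_\kappa=0$. If $i<\kappa$ and $r_i=0$, then $r_{i+1}=0$, and $\partial_if(r)=0$ because rows $i$ and $i+1$ of this determinant both equal $u^i$. So \eqref{generator} reduces to
\begin{equation}\label{boundary}
\partial_\kappa f(r)-\rho f(r)+\rho zf(1,r_1,\dots,r_{\kappa-1})=0 .
\end{equation}
In the last determinant, take the factor $u_j$ out of column $j$, for every $j$, and move the first row to the bottom. The first $\kappa-1$ rows are then those of $f(r)$. So the left side of \eqref{boundary} is a single determinant with last row
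$$
(u-\rho)u^{\kappa-1}+(-1)^{\kappa-1}\rho zP\,\frac{\e^u}u=\frac{\e^u}u\big(B-g(u)\big).
$$
This row vanishes by \eqref{Bethe}.
\end{proof}

It remains to see that \eqref{Udef} selects the principal eigenvalue.

\begin{lemma}[Identification]\label{lem-ident}
For all $x\in(-\infty,\rho)\setminus\{0\}$, we have $\Lambda(\xi)=\rho-\lambda+\theta$ and $h_\xi=h$.
\end{lemma}

\begin{proof}
Let $F_i(u)=u^{i-1}\e^{ur_i}$. Column operations show that $h(r)=\det[F_i[u_1,\dots,u_j]]_{i,j}$, where the entries are divided differences. As $x\to0$, all $u_j$ tend to $0$. So, uniformly in $r$, the matrix tends to $[F_i^{(j-1)}(0)/(j-1)!]_{i,j}$, which is triangular with unit diagonal. Hence $h$ is bounded between two positive constants if $|x|$ is small. For such $x$, Lemma~\ref{lem-Bethe} and \eqref{tilt} give
$$
\Lambda(\alpha,\log z(x))=\rho-\lambda+\theta(x).
$$
By Lemmas~\ref{lem-gap} and \ref{lem-roots}, both sides are real-analytic in $x$ on $(-\infty,0)$ and on $(0,\rho)$. So they agree on both intervals. Consequently, for every $x$, the function $h$ is an eigenfunction of $K_\xi$ for the simple eigenvalue $\e^{\Lambda(\xi)}$. As $h(0)=1$, it equals $h_\xi$.
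\end{proof}

\subsection{The prefactor for CSMA}\label{sec-prefactor}

To use \eqref{Cell}, we need the left eigenmeasure. Let $\mu=\delta_0+{\rm Leb}$ on $[0,\infty)$. For $u\in\mathbb C$ put
$$
\chi_u(0)=1,\qquad\chi_u(\tau)=(\rho-u)\e^{-u\tau}\quad\mbox{for }\tau>0,
$$
and define
$$
\widetilde f(r)=\det\big[u_j^{\,\kappa-i}\chi_{u_j}(r_i)\big]_{i,j=1}^\kappa,\qquad\widetilde V=\widetilde f(0)=\prod_{j<k}(u_j-u_k).
$$

\begin{lemma}[Left eigenmeasure]\label{lem-left}
The measure $\ell=\widetilde V^{-1}\widetilde f\,\mu^{\otimes\kappa}$ on $\Xcal$ is positive and satisfies $\ell K_\xi=\e^{\Lambda(\xi)}\ell$.
\end{lemma}

\begin{proof}
We use time reversal. For $r\in\Xcal$ with $n=n(r)$ positive coordinates, put $r^*=(1-r_n,\dots,1-r_1,0,\dots,0)$. Up to null sets, $r\mapsto r^*$ is an involution that preserves the measure $\Pi(\d r)=(\rho z)^{n(r)}\mu^{\otimes\kappa}(\d r)$ on $\Xcal$.

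The positive coordinates of $R(1)$ are the admission times in $(0,1]$. If $R(0)=r$ and $R(1)=r'$, the number of busy channels at almost every time $\tau\in(0,1)$ is
$$
Q(\tau)=\#\{i\leq n(r)\colon r_i>\tau\}+\#\{i\leq n(r')\colon r_i'<\tau\}.
$$
Admissions occur at rate $\rho$ as long as $Q<\kappa$. Hence
$$
\E_r^{(\rho)}\big[z^{S(1)};R(1)\in\d r'\big]=p(r,r')\,\Pi(\d r'),\qquad
p(r,r')=\1\{Q\leq\kappa\mbox{ a.e.}\}\,\e^{-\rho\int_0^1\1\{Q(\tau)<\kappa\}\,\d\tau}.
$$
Replacing $(r,r')$ by $(r'^*,r^*)$ turns $Q(\tau)$ into $Q(1-\tau)$, so $p(r,r')=p(r'^*,r^*)$. With Lemma~\ref{lem-Bethe}, this gives
$$
\int\Pi(\d r)\,h(r^*)\,p(r,r')=\int\Pi(\d r)\,p(r'^*,r)\,h(r)=\e^\theta h(r'^*).
$$
So $h(r^*)\Pi(\d r)$ is a left eigenmeasure, and it is positive by Lemma~\ref{lem-ident}.

We check that it equals $\ell$. By \eqref{Bethe}, row $i\leq n$ of $\widetilde f(r)$ is $Bu^{-i}\e^{u(1-r_i)}$. Multiplying column $j$ by $u_j^n$, we see that $\widetilde f(r)$ is $(B/P)^n$ times the determinant with rows
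$$
u^{n-1}\e^{u(1-r_1)},\ \dots,\ u^0\e^{u(1-r_n)},\ u^{\kappa-1},\ \dots,\ u^n .
$$
Moving the first $n$ rows to the bottom produces the sign $(-1)^{n(\kappa-n)}=(-1)^{n(\kappa-1)}$ and leaves the rows of $f(r^*)$ in reverse order. Hence $\widetilde f(r)=(\rho z)^n\,\widetilde V\,h(r^*)$.
\end{proof}

\begin{lemma}[Total mass]\label{lem-mass}
We have $\int_\Xcal\widetilde f\,\d\mu^{\otimes\kappa}=\rho(1-z)B^{\kappa-1}P^{-\kappa}\,\widetilde V$.
\end{lemma}

\begin{proof}
Put $c(0)=\rho$ and $c(\tau)=1$ for $\tau>0$. For $u\in U$ and $\tau\in[0,1]$, direct integration and \eqref{Bethe} give
$$
\int_{[\tau,1]}u^{\kappa-i}\chi_u\,\d\mu=c(\tau)\,u^{\kappa-i-1}\chi_u(\tau)-Bu^{-i-1}.
$$
Integrate successively over $r_i\in[r_{i+1},1]$ for $i=1,\dots,\kappa-1$. Each time, the first term on the right is a multiple of row $i+1$ and drops out, so row $i$ becomes $-Bu^{-i-1}$. The final integration over $r_\kappa\in[0,1]$ turns the last row into $\rho u^{-1}-Bu^{-\kappa-1}$. By linearity in this row, the integral equals
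$$
\big(\rho B^{\kappa-1}+(-B)^\kappa P^{-1}\big)\det\big[u_j^{-i}\big]_{i,j=1}^\kappa .
$$
Now use $(-1)^\kappa B/P=-\rho z$ and $\det[u_j^{-i}]=P^{-\kappa}\widetilde V$.
\end{proof}

The integral of $f\widetilde f$ comes from the following identity, which does not need the Bethe equations.

\begin{lemma}[A Cauchy-type identity]\label{lem-Cauchy}
For $n\in\N$, $L\geq0$ and arbitrary $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb C$,
$$
\int_{L\geq r_1\geq\dots\geq r_n\geq0}\det\big[u_j^{\,i-1}\e^{u_jr_i}\big]_{i,j}\det\big[v_k^{\,n-i}\chi_{v_k}(r_i)\big]_{i,k}\,\mu^{\otimes n}(\d r)=\det\big[\Gamma_n(u_j,v_k)\big]_{j,k},
$$
where $\Gamma_n$ is the entire function
$$
\Gamma_n(u,v)=\frac{v^{n-1}(\rho-v)\e^{(u-v)L}-u^{n-1}(\rho-u)}{u-v}.
$$
\end{lemma}

\begin{proof}
For $L=0$, the left side is $\det[u_j^{i-1}]\det[v_k^{n-i}]$. So is the right side, because then
$$
\Gamma_n(u,v)=\sum_{i=1}^nu^{i-1}v^{n-i}-\rho\sum_{i=1}^{n-1}u^{i-1}v^{n-i-1}=\sum_{i,l=1}^nu^{i-1}\,T_{il}\,v^{n-l}
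$$
with a triangular matrix $T$ with unit diagonal.

We compare the derivatives in $L>0$, by induction on $n$. Put $a_j=\e^{u_jL}$ and $b_k=v_k^{n-1}(\rho-v_k)\e^{-v_kL}$. For an $n\times n$ matrix $N$, write
$$
\Psi(N)=\sum_{j,k}a_jb_k\operatorname{cof}_{jk}(N)=-\det\begin{pmatrix}N&a\\ b^\top&0\end{pmatrix}.
$$
Since $\partial_L\Gamma_n(u_j,v_k)=a_jb_k$, the derivative of the right side is $\Psi([\Gamma_n(u_j,v_k)])$. The derivative of the left side is the integral over $r_2,\dots,r_n$ with $r_1=L$. For $n=1$, both are $a_1b_1$.

For $n\geq2$, expand both determinants along the first row, and take a factor $u_j$ out of each column of the minors of the first one. By the induction hypothesis, the derivative of the left side is $\Psi([u_j\Gamma_{n-1}(u_j,v_k)])$. Finally,
$$
u_j\Gamma_{n-1}(u_j,v_k)-\Gamma_n(u_j,v_k)=a_j\,v_k^{n-2}(\rho-v_k)\e^{-v_kL},
$$
and $\Psi(N)$ does not change when multiples of $a$ are added to the columns of $N$.
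\end{proof}

\subsection{Conclusion for CSMA}\label{sec-finish}

\begin{proof}[Proof of Theorem~\ref{thm-CSMA}]
The formula for $\Lambda$ is Lemma~\ref{lem-ident}.

\medskip
{\bf Step 1: The prefactor.} Apply Lemma~\ref{lem-Cauchy} with $n=\kappa$, $L=1$ and $v_k=u_k\in U$. Then
$$
\Gamma_\kappa(u,v)=\e^u\,\frac{g(v)/v-g(u)/u}{u-v}.
$$
Since $g(u_j)=B$ and $u_jg'(u_j)=Bq_j$, we get $\Gamma_\kappa(u_j,u_k)=B\e^{u_j}(1-q_j\delta_{jk})/(u_ju_k)$. The matrix $[1-q_j\delta_{jk}]$ is a diagonal matrix plus a matrix of rank one, and its determinant is $(-1)^\kappa\Delta$. Thus
\begin{equation}\label{norm}
\int_\Xcal f\widetilde f\,\d\mu^{\otimes\kappa}=(-B)^\kappa\e^{-\theta}P^{-2}\Delta .
\end{equation}
The left side equals $V\widetilde V\int h_\xi\,\d\ell\neq0$, so $\Delta\neq0$. By \eqref{Cell}, Lemma~\ref{lem-mass}, \eqref{norm} and \eqref{Bethe},
$$
C(\xi)=\frac{V\widetilde V\rho(1-z)B^{\kappa-1}P^{-\kappa}}{(-B)^\kappa\e^{-\theta}P^{-2}\Delta}=\frac{\e^\theta(1-z^{-1})}{\Delta}\,\frac{V\widetilde V}{P^{\kappa-1}} .
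$$
This is the formula in \eqref{CSMAformula}, as $V\widetilde V=\prod_{j\neq k}(u_j-u_k)$.

\medskip
{\bf Step 2: The map $x\mapsto z(x)$.} For $x>0$, number the roots so that $u_1=x$. By \eqref{phiprime}, $q_j\neq0$ whenever $u_j$ is not positive, and $q_1$ vanishes for exactly one $x\in(0,\rho)$. Differentiating \eqref{Bethe} in $x$ gives $q_ju_j'/u_j=B'/B$ and $z'/z=B'/B-\sum_ju_j'/u_j$. Hence
$$
\frac{z'(x)}{z(x)}=\frac{\Delta}{x\prod_{j\geq1}q_j}\quad\mbox{for }x<0,\qquad\quad
\frac{z'(x)}{z(x)}=\frac{\Delta}{x\prod_{j\geq2}q_j}\quad\mbox{for }x>0 .
$$
By Step 1, $z$ is strictly monotone on both intervals.

Any root that tends to $0$ satisfies $|u_j|\sim(|B|/\rho)^{1/\kappa}$. This gives $z\to1$ as $x\to0$. As $x\uparrow\rho$, we have $B\to0$, and all roots except $u_1$ tend to $0$; so $z\to0$ and $\theta\to-\rho$. As $x\to-\infty$, Lemma~\ref{lem-roots} gives $\theta\to\infty$. This forces $z\to\infty$, since $\Lambda(\alpha,\cdot)$ is finite and nondecreasing. So $z$ is a decreasing homeomorphism onto $(0,\infty)$. We have also shown that
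\begin{equation}\label{limits}
\lim_{\beta\to-\infty}\Lambda_\CS(\alpha,\beta)=-\lambda\qquad\mbox{and}\qquad\lim_{\beta\to\infty}\Lambda_\CS(\alpha,\beta)=\infty .
\end{equation}

\medskip
{\bf Step 3: The gradient.} By Step 2 and Lemma~\ref{lem-roots}, $B$ and the $u_j$ are smooth functions of $(\alpha,\beta)$ for $\beta\neq0$. Consider the differentials $\eps_j=\d u_j/u_j-\d\alpha$ and $\eps=\d B/B-(\kappa+1)\,\d\alpha$. Since $\rho/(\rho-u_j)=\kappa+1-u_j-q_j$, the two equalities in \eqref{Bethe} give
$$
q_j\eps_j=\eps+u_j\,\d\alpha\qquad\mbox{and}\qquad\eps=\d\beta+\sum_j\eps_j .
$$
Hence $(1-p_0)\eps=\d\beta+p_1\,\d\alpha$, where $1-p_0=\Delta/\prod_jq_j\neq0$. Insert this into
$$
\d\theta=-\sum_ju_j(\eps_j+\d\alpha)=-p_1\eps+(\theta-p_2)\,\d\alpha
$$
and use $\d\Lambda=\rho\,\d\alpha+\d\theta$ to obtain \eqref{CSMAgrad}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-cum}]
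The statement on the cumulants follows from \eqref{expansion} by taking logarithms and applying Cauchy's estimates.

Let $\rho=\lambda$ and let $|x|$ be small. By Rouch\'e's theorem, the $u_j$ are all the zeros of $g-B$ in the disc $|u|<\lambda/2$. For $F$ holomorphic in $|u|<\lambda$ with $F(0)=0$, the argument principle and an integration by parts give
$$
\sum_jF(u_j)=-\frac1{2\pi\ii}\oint_{|u|=\lambda/2}F'(u)\log\Big(1-\frac B{g(u)}\Big)\,\d u=\sum_{k\geq1}\frac{B^k}k\Res_0\frac{F'}{g^k}.
$$
The choice $F(u)=-u$ yields $\theta$. Multiplying the $\kappa$ equations \eqref{Bethe} shows that the choice $F(u)=\log(1-u/\lambda)-u$ yields $\kappa\beta$. For this choice $F'=g'/g-\kappa/u$, and $g'/g^{k+1}$ has no residue. Therefore
$$
\theta=-\sum_{k\geq1}\frac{B^k}k\Res_0\frac1{g(u)^k},\qquad\beta=-\sum_{k\geq1}\frac{B^k}k\Res_0\frac1{u\,g(u)^k}.
$$
Substitute $u=\lambda w$ and $v=B/\lambda^{\kappa+1}$. As $c_k(N)$ is the coefficient of $w^N$ in $\e^{k\lambda w}(1-w)^{-k}$, we obtain \eqref{series}.

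Write $a_k=c_k(k\kappa)$ and $b_k=c_k(k\kappa-1)$. Inverting the first series to second order gives $s_\CS=\lambda b_1/a_1$ and
$$
\sigma^2=\lambda\,\frac{b_1a_2-a_1b_2}{a_1^3}=\lambda\,\frac{a_1(a_2-b_2)-(a_1-b_1)a_2}{a_1^3},
$$
which is \eqref{variance}.
\end{proof}

\subsection{ALOHA}\label{sec-ALOHA}

\begin{proof}[Proof of Proposition~\ref{prop-ALOHA}]
The channels receive independent Poisson processes with intensity $\lambda/\kappa$ and do not interact. Thus $\E[\e^{\xi\cdot X(t)}]=\e^{-\lambda t}H(t)^\kappa$, where $\e^{-\lambda t/\kappa}H(t)$ is the corresponding expectation for one channel. Conditioning on the first arrival in that channel gives
$$
H(t)=1+\nu\int_0^tk(\tau)\,\d\tau,\qquad
k(\tau)=\begin{cases}\e^{\nu\tau}-1+z&\mbox{if }\tau\leq1,\\ (\e^\nu-1+z)H(\tau-1)&\mbox{if }\tau>1.\end{cases}
$$
Here $\tau$ is the time from the first arrival to $t$. The term $z$ accounts for no collision with the first message, and the remaining terms for at least one.

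Put $w_0=(\Lambda(\xi)+\lambda)/\kappa$. By Proposition~\ref{prop-mom}, $\e^{-w_0t}H(t)\to C(\xi)^{1/\kappa}$, and $w_0\geq0$ since $H\geq1$. For $p>w_0$, the Laplace transform $\widehat H$ of $H$ satisfies
$$
(p-c\,\e^{-p})\,\widehat H(p)=1+\nu\int_0^1\e^{-p\tau}(\e^{\nu\tau}-1+z)\,\d\tau .
$$
As $p\downarrow w_0$, we have $(p-w_0)\widehat H(p)\to C(\xi)^{1/\kappa}>0$. So $p-c\,\e^{-p}$ vanishes at $w_0$, that is, $w_0=w$. Its derivative there is $1+w$, which gives the formula for $C$. Finally, \eqref{ALOHAgrad} follows from $\d w=\frac w{1+w}\,\d c/c$.
\end{proof}

\section{Large deviations}\label{sec-proofLD}

We now derive the results of Section~\ref{sec-LD}. We use the G\"artner--Ellis theorem in the following form \cite[Theorem~2.3.6]{DZ10}: if the limiting cumulant generating function exists, is finite and is differentiable on all of $\R^d$, then the LDP holds, with its Legendre transform as good rate function.

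\begin{proof}[Proof of Theorem~\ref{thm-LDP}]
Part (i) follows from Proposition~\ref{prop-mom} and the G\"artner--Ellis theorem.

\medskip
{\bf Step 1: The domain of $I$.} Almost surely, $0\leq S(t)\leq\min\{A(t),\kappa\lceil t\rceil\}$. So the lower bound in (i) forces $I=\infty$ outside $\overline D$.

To see that $I<\infty$ on $D$, note that $K_\xi^th_\xi(0)=\e^{t\Lambda(\xi)}$ implies
$$
t\Lambda(\xi)\geq\xi\cdot\mathbf n+\log\P\big(X(t)=\mathbf n,\,R(t)=0\big),\qquad\mathbf n\in\Z^2 .
$$
Thus $I(\mathbf n/t)<\infty$ whenever this probability is positive. Take $t=1+\eps$ with $\eps\in(0,1)$, and let all arrivals fall into $[0,\eps]$. The probability is then seen to be positive for $\mathbf n=(0,0)$ and $\mathbf n=(\kappa,\kappa)$, for all $(m,\kappa)$ with $m\geq\kappa$ under CSMA, and for all $(m,0)$ with $m\geq2$ under ALOHA. In both cases the convex hull of these points contains $D$. By convexity, $I<\infty$ on $(1+\eps)^{-1}D$, and these sets exhaust $D$.

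\medskip
{\bf Step 2: Proof of (ii).} Since $\nabla^2\Lambda$ is positive definite, $\nabla\Lambda$ is an analytic diffeomorphism onto an open set, and \eqref{param} holds there. In particular, $I$ is finite on this open set, which is therefore contained in $D$.

Conversely, let $y\in D$. Then $I$ is finite at the four points $y\pm(\eps,0)$ and $y\pm(0,\eps)$ for some $\eps>0$. So $\xi\cdot y-\Lambda(\xi)\leq c-\eps|\xi|_\infty$ for some constant $c$. The supremum over $\xi$ is thus attained, and $y=\nabla\Lambda(\xi)$ at the maximizer. Analyticity and strict convexity follow from $\nabla I=(\nabla\Lambda)^{-1}$. Finally, $I(y)=0$ if and only if $y$ is a subgradient of $\Lambda$ at $0$, that is, $y=(\lambda,s_*)$.

\medskip
{\bf Step 3: Proof of (iii).} We allow any initial state $r$. Put $\mathbf n=(m,n)$, $y=\mathbf n/t$ and $\mathsf H=\nabla^2\Lambda(\xi)$. By Step 2, $\xi$ stays in a compact set. Fourier inversion on $\Z^2$ and \eqref{param} give
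\begin{equation}\label{inversion}
\P_r(X(t)=\mathbf n)=\frac{\e^{-tI(y)}}{(2\pi)^2}\int_{[-\pi,\pi]^2}\e^{-t\Lambda(\xi)-\ii t\eta\cdot y}\;\E_r\big[\e^{(\xi+\ii\eta)\cdot X(t)}\big]\,\d\eta .
\end{equation}
By Lemma~\ref{lem-Fourier}, the region $|\eta|>t^{-2/5}$ contributes $O(\e^{-\delta t^{1/5}})$ to the integral. In the remaining region, $t|\eta|^3\leq t^{-1/5}$. There we insert \eqref{expansion}, substitute $\eta=v/\sqrt t$ and expand around $\xi$, using $\nabla\Lambda(\xi)=y$. The integrand becomes
$$
\e^{-\frac12v\cdot\mathsf Hv}\Big(C(\xi)h_\xi(r)+t^{-1/2}\,\mathsf p(v)+O\big(t^{-1}(1+|v|^6)\big)\Big),
$$
uniformly in $\xi$ and $r$, where $\mathsf p$ is an odd polynomial. The term with $\mathsf p$ integrates to zero by symmetry. Therefore
\begin{equation}\label{sharpr}
\P_r(X(t)=\mathbf n)=\frac{C(\xi)\,h_\xi(r)}{2\pi t\sqrt{\det\mathsf H}}\;\e^{-tI(y)}\big(1+O(1/t)\big).
\end{equation}
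For $r=0$, this is \eqref{sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-S}]
The LDP follows from the G\"artner--Ellis theorem. For $s\in(0,\kappa)$ we have $I^S(s)\leq I(s+1,s)<\infty$. As in Step 2, this gives a unique $\beta$ with $\partial_\beta\Lambda(0,\beta)=s$, and $\beta$ has the sign of $s-s_*$. For $\beta<0$, summing the one-dimensional inversion formula over all integers up to $n$ gives
$$
\P(S(t)\leq n)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\e^{-(\beta+\ii\eta)n}}{1-\e^{\beta+\ii\eta}}\;\E\big[\e^{(\beta+\ii\eta)S(t)}\big]\,\d\eta .
$$
For $\beta>0$, the same holds for $\P(S(t)\geq n)$ with the denominator $1-\e^{-\beta-\ii\eta}$. As $\beta$ stays away from $0$, the denominators are smooth and bounded away from $0$. The argument of Step 3, in one dimension, now gives the assertion.
\end{proof}

For the last two proofs, note that by Lemma~\ref{lem-gap},
$$
W_t=\e^{\xi\cdot X(t)-t\Lambda(\xi)}\,h_\xi(R(t)),\qquad t\geq0,
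$$
is a positive martingale with mean one under $\P$.

\begin{proof}[Proof of Corollary~\ref{cor-cond}]
By the Markov property, the conditioned law on $[0,T]$ has the density
$$
\frac{\P_{r}(X(t-T)=\mathbf n_t-\mathbf k)}{\P_0(X(t)=\mathbf n_t)},\qquad\mbox{evaluated at }(r,\mathbf k)=(R(T),X(T)),
$$
with respect to $\P$. The function $\Phi(\mathbf n,t)=tI(\mathbf n/t)$ has the gradient $(\xi',-\Lambda(\xi'))$, where $\xi'=\nabla I(\mathbf n/t)$. Hence, for fixed $\mathbf k$,
$$
\Phi(\mathbf n_t,t)-\Phi(\mathbf n_t-\mathbf k,t-T)\to\xi\cdot\mathbf k-T\Lambda(\xi).
$$
By \eqref{sharpr}, the density converges pointwise to $W_T$, and by Scheff\'e's lemma it converges in $L^1$. By Girsanov's theorem for point processes, the arrival rate under $W_T\,\d\P$ is $\lambda$ times the factor by which an arrival would multiply $W$. This factor is $\e^\alpha$ if $r_\kappa>0$, and $\e^\alpha z\,h_\xi(1,r_1,\dots,r_{\kappa-1})/h_\xi(r)$ otherwise. Finally, $h_\xi=f/f(0)$, by Lemma~\ref{lem-ident} if $\beta\neq0$ and by \eqref{tilt} if $\beta=0$.
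\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-KS}]
Optional stopping at $\widetilde T_n\wedge t$ gives
$$
1=\E\big[W_{\widetilde T_n};\widetilde T_n\leq t\big]+\E\big[W_t;S(t)<n\big].
$$
The last term is at most $\e^n(\max h_\xi)\,\e^{-t\Lambda(\alpha,\beta)}\,\E[\e^{\alpha A(t)+(\beta-1)S(t)}]$. This tends to $0$ as $t\to\infty$, because $\partial_\beta\Lambda>0$ by Theorem~\ref{thm-LDP}(ii). So $\E[W_{\widetilde T_n}]=1$. Since $S(\widetilde T_n)=n$ and $h_\xi$ is bounded between positive constants, it follows that
$$
M(\alpha,-\Lambda(\alpha,\beta))=-\beta .
$$
By \eqref{limits}, the map $\beta\mapsto-\Lambda(\alpha,\beta)$ is a bijection from $\R$ onto $(-\infty,\lambda)$. Therefore the limit in \eqref{MJ} exists for all $\vartheta<\lambda$, and
\[
sJ\big(\tfrac as,\tfrac1s\big)=\sup_{\alpha\in\R,\,\vartheta<\lambda}\big[\alpha a+\vartheta-sM(\alpha,\vartheta)\big]=\sup_{\alpha,\beta\in\R}\big[\alpha a-\Lambda(\alpha,\beta)+\beta s\big]=I_\CS(a,s).\qedhere
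\]
\end{proof}

\end{document}
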